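\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}

\newcommand{\md}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sM}{\mathsf{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Error Bound for\\ Particle-based Stochastic Optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the non-asymptotic parameter error bound of Zhang and Akyildiz for coupled optimiser--sampler particle systems. Independent copies of a mean-field solution satisfy the particle equations up to a Monte Carlo residual, so one finite-dimensional comparison inequality gives both terms of the bound. We prove this inequality by variation of constants along each sample path. The argument needs no separate contraction theorem for the mean-field equation, no moment estimates and no nonlinear Gr\"onwall lemma. It yields the original constants and dispenses with the original structural condition on the sampler coefficients.
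\end{abstract}

\section{Introduction}

When fitting a latent variable model or an energy-based model, one minimises a loss whose gradient is an average over a distribution that moves with the parameter. Particle methods estimate this average from a cloud of diffusions evolving alongside the optimiser \citep{kuntz,lim}. \citet{za} analyse such methods for general optimisers and samplers. Their main result, Theorem~4 of their paper, bounds the parameter error of the $N$-particle system by an exponentially decaying term plus a term of order $N^{-1/2}$.

Their proof establishes the two terms by different arguments. For the first, they prove that the mean-field equation contracts, using moment bounds for running suprema and the Burkholder--Davis--Gundy inequality when the noise is not constant. For the second, they compare the particles with independent mean-field copies, using stopped second moments and a Bihari--LaSalle inequality. We show that a single elementary estimate can replace both arguments. Our contributions are the following.

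\textbf{(C1)} We prove a comparison inequality for two perturbed solutions of the particle equations (Lemma~\ref{lem:comp}). Once a positive supermartingale is factored out of their squared distance, only a linear differential inequality is left to solve.

\textbf{(C2)} We deduce the full error bound from this lemma and the law of large numbers (Theorem~\ref{thm:main}). We do not need the original requirement that the sampler have constant noise or coefficients of linear growth.

\textbf{(C3)} We observe that one application of the lemma gives the same bound with the gradient variance measured only at equilibrium (Corollary~\ref{cor}).

Section~\ref{sec:background} recalls the problem and discusses earlier work. Section~\ref{sec:system} sets up the dynamics, and Section~\ref{sec:analysis} states the results. The whole proof of the error bound is in Appendices~\ref{app:lemma} and~\ref{app:main}.

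\subsection{Notation}

The spaces $\Theta,\sM,\sX,\sV$ are Euclidean, with norm $\|\cdot\|$, and $\|U\|_{\mathrm L^2}:=(\E\|U\|^2)^{1/2}$. An optimiser state $\vartheta\in\Theta\times\sM$ has first component $\theta$, and a sampler state $z\in\sX\times\sV$ has first component $x$. Decorations carry over, so that $\bar X^i_t$ is the first component of $\bar Z^i_t$. We use $\mathcal P_2$ for the laws on $\sX\times\sV$ with finite second moment, $W_2$ for the quadratic Wasserstein distance, and
\[
\mathbf d\big((\vartheta,\nu),(\tilde\vartheta,\tilde\nu)\big)^2:=\|\vartheta-\tilde\vartheta\|^2+W_2^2(\nu,\tilde\nu).
\]
All coefficients are Borel measurable.

\section{Background}\label{sec:background}

\subsection{The Optimisation Problem}

We seek a stationary point of a loss $\ell:\Theta\to\mathbb R$ satisfying
\begin{equation}\label{eq:grad}
\nabla\ell(\theta)=\int_{\sX}F(\theta,x)\,\pi_\theta(\md x),\qquad F(\theta,\cdot)\in L^1(\pi_\theta),
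\end{equation}
where each $\pi_\theta$ is a probability measure on $\sX$. A law $\nu$ of the sampler state provides the surrogate gradient $G_\nu(\vartheta):=\int F(\theta,x)\,\nu(\md z)$.

\subsection{Related Work}

The closest work is \citet{za}, whose finite-particle argument extends that of \citet{caprio} for particle gradient descent. \citet{sharrock} likewise combine a population contraction with a particle coupling to analyse a related algorithm. From \citet{za} we retain the synchronous coupling with independent copies, a classical device \citep{sznitman}, and the evaluation of the monotonicity assumption at an empirical coupling.

Deducing the long-time behaviour of a nonlinear diffusion from finite systems is an idea found in \citet{malrieu} and \citet{cgm}. These works pass through the interacting system, whereas we compare two families of independent copies. Coupling directly with a stationary process, as we do for Corollary~\ref{cor}(b), is standard for Langevin algorithms \citep{durmus}.

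Estimates of the type in Lemma~\ref{lem:comp} are known in the perturbation theory of stochastic differential equations \citep{hj,hudde}, and in control theory as incremental input-to-state stability \citep{koo}. The first two of these works also use exponential integrating factors; \citet{hudde} go on to apply localisation and a nonlinear Gr\"onwall inequality. The factor we choose is the one in the classical multiplicative decomposition of a positive semimartingale, which goes back to \citet{ito} for supermartingales.

We claim none of these tools as new. Our contribution is the reduction of the entire theorem to one such estimate, together with a short direct proof of it.

\section{Particle Systems with Residuals}\label{sec:system}

\subsection{The mean-field dynamics}

Given an optimiser map $\Psi_t$, sampler coefficients $b_\theta,\sigma_\theta$ and a finite-dimensional Brownian motion $B$, the mean-field system is
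\begin{equation}\label{eq:mf}
\md\vartheta_t=\Psi_t(\vartheta_t,G_{\nu_t}(\vartheta_t))\,\md t,\qquad
\md Z_t=b_{\theta_t}(Z_t)\,\md t+\sigma_{\theta_t}(Z_t)\,\md B_t,\qquad \nu_t=\mathrm{Law}(Z_t).
\end{equation}
Its optimiser path is deterministic. We number the assumptions as in \citet{za}.

\begin{assumption}[Well-posedness]\label{a1}
From any deterministic $\vartheta_0$ and any square-integrable $Z_0$ independent of $B$, the system \eqref{eq:mf} has a pathwise unique global strong solution, and $\nu_t\in\mathcal P_2$ for all $t$.
\end{assumption}

The original version of \ref{a1} also requires that
\begin{equation}\label{eq:extra}
\text{(i) $\sigma$ is constant,}\qquad\text{or}\qquad
\text{(ii) }\|b_\theta(z)\|+\|\sigma_\theta(z)\|\le K(1+\|\theta\|+\|z\|).
\end{equation}
Our proof of the error bound does not use \eqref{eq:extra}.

\begin{assumption}[Equilibrium]\label{a2}
There is a state $\vartheta_\star$ with $\nabla\ell(\theta_\star)=0$ and $\Psi_t(\vartheta_\star,0)=0$ for all $t$. The sampler with parameter frozen at $\theta_\star$ has an invariant law $\nu_\star\in\mathcal P_2$ with $\sX$-marginal $\pi_{\theta_\star}$.
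\end{assumption}

\subsection{Particles and residuals}

Let $B^1,B^2,\dots$ be independent Brownian motions with respect to a filtration $(\mathcal F_t)$. We call a continuous adapted process $Y_t=(\vartheta_t,Z^1_t,\dots,Z^n_t)$ an \emph{$n$-particle path with residual $r$} if $r$ is progressively measurable and
\begin{equation}\label{eq:path}
\begin{aligned}
\md\vartheta_t&=\Big[\Psi_t\Big(\vartheta_t,\frac1n\sum_{i=1}^nF(\theta_t,X^i_t)\Big)+r_t\Big]\md t,\\
\md Z^i_t&=b_{\theta_t}(Z^i_t)\,\md t+\sigma_{\theta_t}(Z^i_t)\,\md B^i_t,\qquad i=1,\dots,n.
\end{aligned}
\end{equation}
The \emph{interacting particle system} $Y^N_t=(\vartheta^N_t,Z^1_t,\dots,Z^N_t)$ is an $N$-particle path with residual zero. As in \citet{za}, we take such a solution as given. Its initial state $\vartheta^N_0$ is deterministic, and the $Z^i_0$ are i.i.d.\ with law $\nu_0\in\mathcal P_2$ and independent of the Brownian motions. We write $(\bar\vartheta_t,\bar\nu_t)$ for the solution of \eqref{eq:mf} started from $(\vartheta^N_0,\nu_0)$.

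The reason for allowing a residual is that $n$ independent copies of \emph{any} solution of \eqref{eq:mf} also form an $n$-particle path, with
\begin{equation}\label{eq:res}
r_t=\Psi_t\big(\vartheta_t,\E F(\theta_t,X^1_t)\big)-\Psi_t\Big(\vartheta_t,\frac1n\sum_{i=1}^nF(\theta_t,X^i_t)\Big).
\end{equation}
Thus the particles, the mean-field flow and the equilibrium can all be compared within the finite-dimensional equation \eqref{eq:path}.

\section{Analysis}\label{sec:analysis}

\begin{assumption}[Twisted joint strong monotonicity]\label{a3}
There are $\rho>0$ and symmetric positive definite matrices $D_\vartheta,D_z$ with the following property. Put $|\vartheta|^2:=\langle\vartheta,D_\vartheta\vartheta\rangle$, $|z|^2:=\langle z,D_zz\rangle$ and
\[
h_{\theta,\tilde\theta}(z,\tilde z):=\big\langle z-\tilde z,D_z[b_\theta(z)-b_{\tilde\theta}(\tilde z)]\big\rangle
+\tfrac12\big\|D_z^{1/2}[\sigma_\theta(z)-\sigma_{\tilde\theta}(\tilde z)]\big\|_{\mathrm{HS}}^2 .
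\]
Then for all $t,\vartheta,\tilde\vartheta$, all $\nu,\tilde\nu\in\mathcal P_2$ and all couplings $\Lambda$ of $\nu$ and $\tilde\nu$,
\begin{multline}\label{eq:mono}
\big\langle\vartheta-\tilde\vartheta,D_\vartheta[\Psi_t(\vartheta,G_\nu(\vartheta))-\Psi_t(\tilde\vartheta,G_{\tilde\nu}(\tilde\vartheta))]\big\rangle
+\int h_{\theta,\tilde\theta}\,\md\Lambda\\
\le-\rho\Big(|\vartheta-\tilde\vartheta|^2+\int|z-\tilde z|^2\,\md\Lambda\Big).
\end{multline}
\end{assumption}

Let $\kappa$ be the condition number of $\mathrm{diag}(D_\vartheta,D_z)$. Multiplying both matrices by the same positive number leaves \eqref{eq:mono} unchanged, so we normalise them to have
\[
\|\cdot\|\le|\cdot|\le\sqrt\kappa\,\|\cdot\|
\]
on both state spaces. For $y=(\vartheta,z^1,\dots,z^n)$ we set $|y|^2:=|\vartheta|^2+\frac1n\sum_i|z^i|^2$. For a random $U$ we set $|U|_p:=(\E|U|^p)^{1/p}$.

\begin{lemma}[Comparison of particle paths]\label{lem:comp}
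Assume \ref{a3}. Let $Y,\tilde Y$ be $n$-particle paths driven by the same Brownian motions, with residuals $r,\tilde r$ and with $|Y_0-\tilde Y_0|_2<\infty$. Then, for $p\in\{1,2\}$ and $t\ge0$,
\[
|Y_t-\tilde Y_t|_p\le e^{-\rho t}\,|Y_0-\tilde Y_0|_p+\frac{1-e^{-\rho t}}{\rho}\,\sup_{s\le t}|r_s-\tilde r_s|_p .
\]
\end{lemma}

We prove this in Appendix~\ref{app:lemma}. The remaining two assumptions serve only to bound the residual \eqref{eq:res}.

\begin{assumption}[Lipschitz gradient response]\label{a4}
For all $t$ and $\vartheta$, the map $\Psi_t(\vartheta,\cdot)$ is $L_\Psi$-Lipschitz in the Euclidean norms.
\end{assumption}

\begin{assumption}[Uniform gradient fluctuation]\label{a5}
There is $V_F<\infty$ such that, for all $t\ge0$,
$\int\|F(\bar\theta_t,x)-G_{\bar\nu_t}(\bar\vartheta_t)\|^2\,\bar\nu_t(\md z)\le V_F$.
\end{assumption}

\begin{theorem}[Parameter error bound; Theorem 4 of \citealp{za}]\label{thm:main}
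Assume \ref{a1}--\ref{a5}, and let $\mathbf d_0:=\mathbf d((\vartheta^N_0,\nu_0),(\vartheta_\star,\nu_\star))$. For all $N\ge1$ and $t\ge0$,
\begin{equation}\label{eq:main}
\|\theta^N_t-\theta_\star\|_{\mathrm L^2}\le\sqrt\kappa\,e^{-\rho t}\,\mathbf d_0+\frac{L_\Psi}{\rho}\sqrt{\frac{\kappa V_F}{N}}\,\big(1-e^{-\rho t}\big).
\end{equation}
In particular, for fixed initial data, $\lim_{N\to\infty}\limsup_{t\to\infty}\|\theta^N_t-\theta_\star\|_{\mathrm L^2}=0$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, obtains the first term from Lemma~\ref{lem:comp} with $p=1$ and the second from the same lemma with $p=2$. We use $p=1$ because $F(\theta_\star,\cdot)$ is only assumed to be integrable under $\pi_{\theta_\star}$.

\begin{remark}
The saving comes from using \eqref{eq:mono} only for empirical measures. Applied to the laws of two mean-field solutions, it controls the drift of their squared distance only on average, and integrability must be checked before this can be exploited. Applied to empirical measures, it holds along every sample path. We can therefore solve the differential inequality first and take expectations last.
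\end{remark}

Two further bounds come from the same construction; see Appendix~\ref{app:cor}. Part (a) is Theorem~3 of \citet{za}.

\begin{corollary}\label{cor}
Assume \ref{a1}, \ref{a3} and \ref{a4}.

(a) Let $\nu^N_t$ be the empirical measure of the particles, and $\bar\nu^{[N]}_t$ that of $N$ mean-field copies with the same initial states and Brownian motions. Under \ref{a5}, the second term of \eqref{eq:main} bounds $\|\mathbf d((\vartheta^N_t,\nu^N_t),(\bar\vartheta_t,\bar\nu^{[N]}_t))\|_{\mathrm L^2}$.

(b) Under \ref{a2}, if $V_\star:=\int\|F(\theta_\star,x)\|^2\,\pi_{\theta_\star}(\md x)$ is finite, then \eqref{eq:main} holds with $V_\star$ in place of $V_F$.
\end{corollary}

Our argument bypasses the other intermediate result of \citet{za}, their Theorem~2. That statement is of independent interest and does not assume \ref{a4} or \ref{a5}, so we record it here and prove it in Appendix~\ref{app:mf}. None of the results above depends on it.

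\begin{proposition}\label{prop}
Assume \ref{a1}, \eqref{eq:extra} and \ref{a3}. Any two solutions of \eqref{eq:mf} with initial laws in $\mathcal P_2$ satisfy
\[
\mathbf d\big((\vartheta_t,\nu_t),(\tilde\vartheta_t,\tilde\nu_t)\big)\le\sqrt\kappa\,e^{-\rho t}\,\mathbf d\big((\vartheta_0,\nu_0),(\tilde\vartheta_0,\tilde\nu_0)\big).
\]
Under \ref{a2}, the pair $(\vartheta_\star,\nu_\star)$ therefore attracts every such solution at rate $\rho$, and is the only stationary one.
\end{proposition}

\section{Conclusion}

Both terms of the parameter error bound express the stability of the finite particle system under a perturbation of its optimiser equation. That stability follows from It\^o's formula, a linear differential inequality and the supermartingale property of positive local martingales.

\subsection{Limitations and Future Work}

Like the original theorem, our result concerns continuous time, requires global monotonicity and presupposes that solutions exist. Extending Lemma~\ref{lem:comp} to residuals in the sampler equations would be a natural way to approach time discretisation, which we have not studied.

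\newpage
\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Proofs of main results}

Besides It\^o's formula, we use two textbook facts. A non-negative continuous local martingale with integrable initial value is a supermartingale. The sample mean of i.i.d.\ integrable random vectors converges to their expectation in $L^1$.

\subsection{Proof of Lemma \ref{lem:comp}}\label{app:lemma}

Fix $\varepsilon>0$, and put $R_t:=(|Y_t-\tilde Y_t|^2+\varepsilon^2)^{1/2}$ and $g_t:=|r_t-\tilde r_t|+\rho\varepsilon$. By It\^o's formula,
\[
\md(R_t^2)=2a_t\,\md t+\md M_t,
\]
where $M$ is a continuous local martingale. Here $a_t$ is the left-hand side of \eqref{eq:mono} at the coupling $\frac1n\sum_i\delta_{(Z^i_t,\tilde Z^i_t)}$, plus $\langle\vartheta_t-\tilde\vartheta_t,D_\vartheta(r_t-\tilde r_t)\rangle$. By \ref{a3}, Cauchy--Schwarz and $\varepsilon\le R_t$,
\begin{equation}\label{eq:drift}
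a_t\le-\rho(R_t^2-\varepsilon^2)+R_t|r_t-\tilde r_t|\le R_t(g_t-\rho R_t).
\end{equation}

Factor $R_t=w_tH_t$, where $w_t:=\exp\int_0^ta_sR_s^{-2}\,\md s$. The product rule gives $\md(H_t^2)=w_t^{-2}\,\md M_t$. Hence $H^2$ is a positive local martingale started from $R_0^2$, and so a supermartingale. Using Jensen's inequality when $p=1$, we get
\begin{equation}\label{eq:super}
\E\big[(H_t/H_s)^p\,\big|\,\mathcal F_s\big]\le1\qquad\text{for }s\le t.
\end{equation}
The other factor is absolutely continuous, and \eqref{eq:drift} gives $\dot w_t\le-\rho w_t+g_t/H_t$ almost everywhere, with $w_0=R_0/H_0$. Integrating this linear inequality and multiplying by $H_t$ yields
\[
R_t\le e^{-\rho t}\,\frac{H_t}{H_0}\,R_0+\int_0^te^{-\rho(t-s)}\,\frac{H_t}{H_s}\,g_s\,\md s .
\]
Since $R$ and $g$ are adapted, Minkowski's inequality and \eqref{eq:super} give
\[
|R_t|_p\le e^{-\rho t}|R_0|_p+\int_0^te^{-\rho(t-s)}|g_s|_p\,\md s .
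\]
Bound $|g_s|_p$ by its supremum and let $\varepsilon\downarrow0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Enlarging the probability space by independent randomness, extend the initial particles to an i.i.d.\ sequence of $\mathcal F_0$-measurable pairs $(Z^i_0,Z^{\star,i}_0)_{i\ge1}$, each an optimal coupling of $\nu_0$ and $\nu_\star$. Solve \eqref{eq:mf} with noise $B^i$ from $(\vartheta^N_0,Z^i_0)$ and from $(\vartheta_\star,Z^{\star,i}_0)$, and call the samplers $\bar Z^i$ and $Z^{\star,i}$. By \eqref{eq:grad} and \ref{a2}, $\Psi_t(\vartheta_\star,G_{\nu_\star}(\vartheta_\star))=\Psi_t(\vartheta_\star,0)=0$. By uniqueness, the second solution is therefore the constant $\vartheta_\star$ together with the frozen sampler, and $Z^{\star,i}_t\sim\nu_\star$ for all $t$.

For every $n$ we now have two $n$-particle paths made of i.i.d.\ copies,
\[
\bar Y^n:=(\bar\vartheta,\bar Z^1,\dots,\bar Z^n),\qquad Y^{\star,n}:=(\vartheta_\star,Z^{\star,1},\dots,Z^{\star,n}),
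\]
with $|\bar Y^n_0-Y^{\star,n}_0|_1\le|\bar Y^n_0-Y^{\star,n}_0|_2\le\sqrt\kappa\,\mathbf d_0$. By \ref{a4}, the norm of the residual \eqref{eq:res} is at most $L_\Psi\sqrt\kappa$ times the Euclidean error of an i.i.d.\ sample mean. Hence \ref{a5} and stationarity give, for all $s$,
\begin{equation}\label{eq:resbounds}
|\bar r^{\,n}_s|_2\le L_\Psi\sqrt{\frac{\kappa V_F}{n}},\qquad
|r^{\star,n}_s|_1\le L_\Psi\sqrt\kappa\;\E\Big\|\frac1n\sum_{i=1}^nF(\theta_\star,X^{\star,i}_0)\Big\| .
\end{equation}
Both bounds are independent of $s$ and tend to zero as $n\to\infty$. For the second, this is the law of large numbers, as the summands have mean $\nabla\ell(\theta_\star)=0$.

Apply Lemma~\ref{lem:comp} with $p=1$ to $\bar Y^n$ and $Y^{\star,n}$. Since $\bar\theta_t$ is deterministic and does not depend on $n$,
\begin{equation}\label{eq:first}
\|\bar\theta_t-\theta_\star\|\le\liminf_{n\to\infty}|\bar Y^n_t-Y^{\star,n}_t|_1\le\sqrt\kappa\,e^{-\rho t}\,\mathbf d_0 .
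\end{equation}
Apply it with $p=2$ to $Y^N$ and $\bar Y^N$, which start at the same point:
\begin{equation}\label{eq:second}
\|\theta^N_t-\bar\theta_t\|_{\mathrm L^2}\le|Y^N_t-\bar Y^N_t|_2\le\frac{L_\Psi}{\rho}\sqrt{\frac{\kappa V_F}{N}}\,\big(1-e^{-\rho t}\big).
\end{equation}
Adding \eqref{eq:first} and \eqref{eq:second} proves \eqref{eq:main}, and the limit follows. \qed

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}

Pairing particles with equal indices shows that the distance in (a) is at most $|Y^N_t-\bar Y^N_t|$. So (a) follows from \eqref{eq:second}, whose derivation did not use \ref{a2}. For (b), apply Lemma~\ref{lem:comp} with $p=2$ to $Y^N$ and $Y^{\star,N}$, using $|r^{\star,N}_s|_2\le L_\Psi\sqrt{\kappa V_\star/N}$. \qed

\section{Discussion of mean-field contraction}\label{app:mf}

This appendix plays no part in the proof of Theorem~\ref{thm:main}. Without \ref{a4} we have no bound on the residuals, so we follow the synchronous coupling argument of \citet{za} and apply \eqref{eq:mono} to the joint law. Fatou's lemma takes the place of their martingale estimates. To take expectations of the drift, we use that
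\begin{equation}\label{eq:growth}
h_{\theta,\tilde\theta}(z,\tilde z)\le C(1+|z|^2+|\tilde z|^2),\qquad
\langle z,D_zb_\theta(z)\rangle+\|\sigma_\theta(z)\|^2_{\mathrm{HS}}\le C(1+|z|^2),
\end{equation}
uniformly for $\theta,\tilde\theta$ in any bounded set. In case (ii) of \eqref{eq:extra} this is immediate. In case (i) the original proof passes directly to expectations; we justify that step by verifying \eqref{eq:growth} in Appendix~\ref{app:growth}.

\subsection{Proof of Proposition \ref{prop}}

Couple the initial laws optimally, use the same Brownian motion for both solutions, and fix $t$. By the second bound in \eqref{eq:growth}, $e^{-cs}(1+|Z_s|^2)$ is a positive local supermartingale on $[0,t]$ for large $c$. Thus $\E|Z_s|^2$ is bounded on $[0,t]$, and likewise $\E|\tilde Z_s|^2$.

Let $U_s:=e^{2\rho s}(|\vartheta_s-\tilde\vartheta_s|^2+|Z_s-\tilde Z_s|^2)$, with It\^o decomposition $\md U_s=\alpha_s\,\md s+\md M_s$. The first bound in \eqref{eq:growth} gives $\E\int_0^t\alpha_s^+\,\md s<\infty$, and \eqref{eq:mono} with $\Lambda=\mathrm{Law}(Z_s,\tilde Z_s)$ gives $\E\alpha_s\le0$. Localising $M$ and applying Fatou's lemma,
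\[
\E U_t+\E\int_0^t\alpha^-_s\,\md s\le\E U_0+\E\int_0^t\alpha^+_s\,\md s .
\]
Hence $\E U_t\le\E U_0$, and comparing norms gives the contraction. Under \ref{a2}, the pair $(\vartheta_\star,\nu_\star)$ is stationary, as seen in Appendix~\ref{app:main}. Taking it as the second solution proves the last assertion. \qed

\subsection{Verification of \eqref{eq:growth} for constant noise}\label{app:growth}

Let $T$ be a map on an $m$-dimensional inner product space that is dissipative, meaning $(u-v,T(u)-T(v))\le0$ for all $u,v$. Given $k>0$, let $v_1,\dots,v_{2m}$ be the vectors of an orthonormal basis multiplied by $\pm\sqrt m(k+1)$. For $|u|\le k$, choose $j$ with $(v_j,T(u))\le-(k+1)|T(u)|$. This gives the classical local bound
\begin{equation}\label{eq:local}
|T(u)|\le(u-v_j,T(u))\le(u-v_j,T(v_j))\le C_k\max_l|T(v_l)|.
\end{equation}

We apply this twice, in the twisted inner products. Taking Dirac measures in \eqref{eq:mono} shows that $(\vartheta,z)\mapsto(\Psi_0(\vartheta,F(\theta,x)),b_\theta(z))$ is dissipative. So $b$ and $h$ are locally bounded, and $\langle z,D_zb_\theta(z)\rangle\le\langle z,D_zb_\theta(0)\rangle$. This proves the second bound in \eqref{eq:growth}.

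Taking the diagonal coupling shows that $T_\nu(\vartheta):=\Psi_0(\vartheta,G_\nu(\vartheta))$ is dissipative for each $\nu\in\mathcal P_2$. Let $f(z):=(F(\theta_j,x))_j$, where $\theta_j$ is the first component of $v_j\in\Theta\times\sM$. By \eqref{eq:local}, $T_\nu$ is bounded on $\{|\vartheta|\le k\}$ by a constant that depends on $\nu$ only through $\int f\,\md\nu$.

Assumption~\ref{a3} presupposes that $G_\nu$ is defined for every $\nu\in\mathcal P_2$, which forces $\|f(z)\|\le C(1+|z|^2)$. Otherwise there would be points $z_l$ with $\|f(z_l)\|\ge2^l(1+|z_l|^2)$. Giving them masses proportional to $2^{-l}(1+|z_l|^2)^{-1}$ would produce a law in $\mathcal P_2$ under which $f$ is not integrable.

Choose a finite set $S$ such that $f(S)$ is the vertex set of a simplex spanning the affine hull of the range of $f$, and let $q$ be its barycentre. Given $z,\tilde z$, put $\eta:=\eta_0/(1+|z|^2+|\tilde z|^2)$. For a small enough $\eta_0\in(0,1)$ independent of $z,\tilde z$, both $(q-\eta f(z))/(1-\eta)$ and $(q-\eta f(\tilde z))/(1-\eta)$ lie in the simplex. They therefore equal $\int f\,\md\mu$ and $\int f\,\md\tilde\mu$ for some laws $\mu,\tilde\mu$ on $S$. Under either marginal of
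\[
\Lambda:=\eta\,\delta_{(z,\tilde z)}+(1-\eta)\,\mu\otimes\tilde\mu,
\]
the mean of $f$ is $q$. Hence \eqref{eq:mono} at time zero gives $\int h_{\theta,\tilde\theta}\,\md\Lambda\le C$ for $|\vartheta|,|\tilde\vartheta|\le k$, with $C$ independent of $z,\tilde z$. For these states $h$ is uniformly bounded on $S\times S$, so $\eta\,h_{\theta,\tilde\theta}(z,\tilde z)\le C'$. This is the first bound in \eqref{eq:growth}. \qed

\end{document}
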